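# Pointwise Minimax Rates for the Covariance of Separably Dependent Longitudinal Data: Long Memory Can Remove One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the minimax risk for estimating a $\beta$-Hölder covariance function at an off-diagonal point from $n$ dependent subjects, each measured with noise at $N\ge2$ random times. The curves are centered and have a separable covariance, with a known between-subject correlation matrix $R$. They are Gaussian, or linear in independent variables with bounded fourth moments. The result holds for every $n$, $N$ and $R$, and the rate is an explicit function of the eigenvalues of $R$.

Dependence can make the problem easier. For fixed $N$ and stationary subjects with a spectral density, the rate is faster than under independence if and only if the autocorrelations are not square summable. With memory parameter $d$, it moves from the bivariate smoothing rate for $d<1/4$ to the univariate rate for $d>(\beta+1)/(4\beta+2)$. In this long memory model, the same rates are attained for the correlation function when the mean, $d$ and the spectral density are all unknown.

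**Keywords:** longitudinal data, covariance estimation, weighted averages, minimax rate, long memory, separable dependence

## 1. Introduction

We study how accurately a covariance function can be estimated from longitudinal data when the subjects are correlated. The usual estimators are kernel weighted averages of products of two measurements on the same subject. For independent subjects their theory is well developed (Hall, Müller & Wang, 2006; Yao, 2007; Li & Hsing, 2010; Zhang & Wang, 2016). With $n$ subjects, $N$ visits and smoothness $\beta$, the benchmark for the squared error is

$$n^{-1}+(nN^2)^{-\beta/(\beta+1)}.\tag{1}$$

Yan & Yao (2026) obtain a minimax rate of this form over bivariate approximation classes. Cai & Yuan (2010) obtain an essentially univariate rate, but under stronger, tensor product smoothness.

Soro, Hili & Diagana (2018) consider the extension of Yao's limit theory to $\alpha$-mixing subjects. The closest earlier work is that of Paul & Peng (2011). They use the separable model $\operatorname{Cov}(X_i(s),X_j(t))=R_{ij}C(s,t)$ and give conditions on $R$ under which a kernel estimator keeps its rate from the independent case. Rubín & Panaretos (2020) give upper bounds for sparsely observed functional time series, and the preprint arXiv:2612.41558 does so for spatial data.

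Dependence is usually treated as a cost to be controlled, as it is in regression with long memory errors (Hall & Hart, 1990; Yang, 2001). For sample covariances the cost is well known: the effective sample size falls to $n^2/\operatorname{tr}R^2$ (Rosenblatt, 1961; Efron, 2009).

In this paper we find the pointwise minimax rate in the separable model for every $R$, at off-diagonal points and with measurement error. To our knowledge, no such characterization was available. It shows that a large value of $\operatorname{tr}R^2$ can be an advantage. A sparse design lacks pairs of measurements near $(s,t)$, and two correlated subjects can supply such a pair.

For example, let $\beta=2$, fix $N\ge2$, and let the subjects have a known spectral density of order $|\lambda|^{-2d}$. The minimax error for $C(s,t)$ is then as follows.

| Memory parameter | Minimax error |
|---|---|
| $0\le d<1/4$ | $n^{-1/3}$ |
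| $d=1/4$ | $(n\log n)^{-1/3}$ |
| $1/4<d<3/10$ | $n^{-4d/3}$ |
| $d=3/10$ | $(\log n/n)^{2/5}$ |
| $3/10<d<1/2$ | $n^{-2/5}$ |

If the spectral density is unknown, the table remains exact for the correlation function. For $C$ itself it remains exact up to $d=3/10$, and beyond that point the unknown scale imposes the rate $n^{2d-1}$. When the correlations are nonnegative, no average of within-subject statistics can improve on (1).

Our estimator splits $C(s,t)$ into contributions from pairs of scales and weights the pairs of subjects differently for each contribution. Multi-index Monte Carlo uses a similar splitting (Haji-Ali, Nobile & Tempone, 2016). The lower bound follows the hardest-pair principle of Donoho & Liu (1991), with an operator Jensen inequality to average over the design.

Section 2 gives the model, the rate and the estimator. Section 3 contains the results and their proofs.

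## 2. Model and Assumptions

We observe $(T_{ir},U_{ir})$, where

$$U_{ir}=X_i(T_{ir})+\epsilon_{ir},\qquad 1\le i\le n,\quad 1\le r\le N,$$

and $N\ge2$ may depend on $n$. The random curves on $[0,1]$ satisfy

$$\mathbb EX_i(t)=m(t),\qquad \operatorname{Cov}(X_i(s),X_j(t))=R_{ij}\,C(s,t),\tag{2}$$

where $R$ is a correlation matrix. The correlation function is $\varrho(s,t)=C(s,t)/\{C(s,s)C(t,t)\}^{1/2}$.

Fix $\beta>0$, $0<L_0<L$, $\sigma>0$ and $\kappa\ge3$, and put $p=\lceil\beta\rceil-1$. The Hölder norm of a function is the largest of the sup norms of its derivatives of order at most $p$ and the $(\beta-p)$-Hölder constants of those of order $p$.

**(H1)** The times are i.i.d. with a density $f_0$ on $[0,1]$ such that $1/\kappa\le f_0\le\kappa$. The errors are i.i.d. and centered, with variance at most $\sigma^2$. The times, the errors and the family of curves are mutually independent.

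**(H2)** The curves are jointly measurable and $|m|\le L$. All the variables $X_i(t)-m(t)$ lie in the closed linear span of independent variables $\zeta_1,\zeta_2,\dots$ with mean $0$, variance $1$ and fourth moment at most $\kappa$.

**(H3)** The Hölder norm of $C$ is at most $L$, and $C(t,t)\ge L_0$ for all $t$.

For an even integrable function $f$ on $[-\pi,\pi]$, let $\mathsf T(f)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int\cos\{(i-j)\lambda\}f(\lambda)\,d\lambda$. Put $f_d(\lambda)=(1-2d)|\lambda/\pi|^{-2d}$. The last assumption is used only where it is stated.

**(H4)** $R=\mathsf T(f)$ with $1/\kappa\le f/f_d\le\kappa$, for some $0\le d<1/2$.

**Comments on the assumptions.** Gaussian curves have the representation in (H2). Assumptions (H1)–(H3) involve neither stationarity nor mixing. For large enough $\kappa$, (H4) covers fractional Gaussian noise and fractional ARIMA sequences.

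Some link between within-subject and between-subject covariances, such as (2), is needed for any gain. If an arbitrary i.i.d. component were allowed in the curves, the problem would contain the independent one, since a simulated dependent component can be added to independent data.

Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters unless stated otherwise. In particular, they do not depend on $n$, $N$ or $R$. The symbol $\preceq$ denotes the positive semidefinite order, and $\mathbf 1$ is the vector of ones.

**The rate.** Let $S\ne0$ be positive semidefinite, with positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $u_j$. For integers $k,l,J\ge0$, put

$$v_k=2^{-k\beta},\qquad w_j(k)=\min\{2^{k\beta},\,N\mu_j2^{-k}\},\qquad V_{kl}=\Big\{\sum_jw_j(k)w_j(l)\Big\}^{-1},$$

$$V(J)=\sum_{k,l=0}^JV_{kl},\qquad \Psi(S)=\inf_{J\ge0}\big\{2^{-2J\beta}+V(J)\big\}.\tag{3}$$

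We will show that $\Psi(R)$ is the order of the minimax squared error. Informally, the $j$-th eigenvector acts as one independent subject with $N\mu_j$ visits, and $w_j(k)$ is its precision at scale $2^{-k}$.

**The weighted averages.** Let $\Pi$ be the projection onto the range of $S$. We call $S$ a *working matrix* with constant $\Lambda\ge1$ if

$$\Lambda^{-1}S\preceq\Pi R\Pi\preceq\Lambda S,\qquad \mu_1\ge1/\Lambda,\qquad\text{and either } m=0\text{ or }\Pi\mathbf 1=0.\tag{4}$$

For centered curves, $S=R$ is a working matrix with $\Lambda=1$. Constants may also depend on $\Lambda$. Define

$$W_{kl}=V_{kl}\sum_j\frac{w_j(k)w_j(l)}{\mu_j}\,u_ju_j^\top,\qquad \tau_{kl}=\operatorname{tr}(W_{kl}R).$$

Since $\operatorname{tr}(W_{kl}S)=1$, we have $\tau_{kl}\in[1/\Lambda,\Lambda]$.

Let $N_1=\lfloor N/2\rfloor$. For bounded functions $a,b$, put

$$Y_i(a)=\frac1{N_1}\sum_{r\le N_1}a(T_{ir})U_{ir},\qquad Y_i'(b)=\frac1{N_1}\sum_{N_1<r\le2N_1}b(T_{ir})U_{ir},$$

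$$Q_{kl}(a,b)=Y(a)^\top W_{kl}\,Y'(b),\qquad C(a,b)=\iint a(x)b(y)C(x,y)f_0(x)f_0(y)\,dx\,dy.$$

We use local polynomial kernels. For $t\in[0,1]$, let $I_k$ be the dyadic interval of length $2^{-k}$ that contains $t$. Set

$$z_k(x)=\big(\{2^k(x-t)\}^i\big)_{0\le i\le p}\,1_{I_k}(x),\qquad \Gamma_k=2^k\!\int z_kz_k^\top f_0,$$

$$q^t_k=2^k(1,0,\dots,0)\,\Gamma_k^{-1}z_k,\qquad \psi^t_0=q^t_0,\qquad \psi_k^t=q_k^t-q_{k-1}^t\quad(k\ge1).$$

By (H1), $\Gamma_k\succeq c_0I$ for some $c_0=c_0(p,\kappa)>0$. The density $f_0$ need not be known. We estimate $\Gamma_k$ by $2^k(nN)^{-1}\sum_{i,r}z_k(T_{ir})z_k(T_{ir})^\top$, and replace this matrix by $c_0I$ if it has an eigenvalue below $c_0/2$. Call the result $\hat\Gamma_k$, and let $\hat\psi^t_k$ be the corresponding kernels.

Let $K$ be the smallest integer $K\ge0$ with $V(K)\ge2^{-2K\beta}$, and put $\delta=2^{-K\beta}$. For $S=R$, the estimator is

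$$\hat C(s,t)=\sum_{k,l=0}^KQ_{kl}(\hat\psi_k^s,\hat\psi_l^t),\quad\text{truncated to }[-L,L].\tag{5}$$

## 3. Main Results: Minimax Rate and Effect of the Dependence

We first bound the risk of (5) and prove a matching lower bound. We then evaluate the rate and treat unknown dependence.

### 3.1 Risk of the Weighted Averages

**Lemma 1** *For a working matrix, $V(K)\asymp\Psi(S)\asymp\delta^2$ and $2^K/(nN)\lesssim\delta^2$.*

**Proof.** We have

$$1/2\le w_j(k+1)/w_j(k)\le2^\beta,\tag{6}$$

so $V(J+1)\le9V(J)$. Also $V(0)\le\Lambda^2$. The definition of $K$ now gives $V(K)\asymp\delta^2$. Because $V(\cdot)$ is nondecreasing,

$$V(J)\asymp2^{-2J\beta}\quad\text{implies}\quad\Psi(S)\asymp2^{-2J\beta}.\tag{7}$$

Finally, $V_{K0}\ge2^K/(N\operatorname{tr}S)$ and $\operatorname{tr}S\le\Lambda n$. □

Call a family of bounded functions $(a_k)_{0\le k\le K}$ *admissible* if, for a fixed constant $c$,

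$$\big(C(a_k,a_{k'})\big)_{k,k'}\preceq c\operatorname{diag}(v_k),\qquad \Big(\int a_ka_{k'}\Big)_{k,k'}\preceq c\operatorname{diag}(2^k).$$

**Lemma 2** *Assume (H1)–(H3). Let $(a_k)$ and $(b_l)$ be admissible. Let $A_{kl}$ be symmetric $n\times n$ matrices, with $A_{kl}\mathbf 1=0$ unless $m=0$. Then $\mathbb E\,Y(a_k)^\top A_{kl}Y'(b_l)=\operatorname{tr}(A_{kl}R)\,C(a_k,b_l)$, and*

$$\operatorname{Var}\sum_{k,l}Y(a_k)^\top A_{kl}Y'(b_l)\lesssim\sum_{k,l}\operatorname{tr}\Big\{A_{kl}\Big(v_kR+\frac{2^k}NI\Big)A_{kl}\Big(v_lR+\frac{2^l}NI\Big)\Big\}.\tag{8}$$

*For $A_{kl}=W_{kl}$, the trace in (8) is at most $4\Lambda^2V_{kl}$.*

**Proof.** Write $Y_i(a)=X_i(a)+e_i(a)$ with $X_i(a)=\int aX_if_0$, and similarly $Y'_i(b)=X_i(b)+e'_i(b)$. Given the curves, the $2n$ vectors $(e_i(a_k))_k$ and $(e_j'(b_l))_l$ are independent and centered. This gives the mean.

With $\mathbf a=(a_k)_k$, the conditional covariance of $(e_i(a_k))_k$ is at most

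$$N_1^{-1}\int\mathbf a(x)\mathbf a(x)^\top\{X_i(x)^2+\sigma^2\}f_0(x)\,dx,\tag{9}$$

and similarly for $e'_j$.

We use two consequences of (H2), both obtained by expanding fourth moments. The $L^4$ norm of a linear form in the $\zeta$'s is at most a constant times its $L^2$ norm. The variance of a quadratic form $\zeta^\top B\zeta$ is at most $\kappa\|B\|_{\rm HS}^2$. In particular, $\mathbb EX_i(x)^4\lesssim1$.

The sum in (8) splits into four terms. The matrices $A_{kl}$ annihilate the means of the vectors $X(a_k)$ and $X(b_l)$.

- *The term in $X$ and $X$.* This is a quadratic form in $\zeta$. The stacked vectors $(X_i(a_k))$ and $(X_j(b_l))$ have covariance at most $c\operatorname{diag}(v_k)\otimes R$. Hence the variance is $\lesssim\sum v_kv_l\operatorname{tr}(A_{kl}RA_{kl}R)$.

- *The term in $e$ and $X$.* This equals $\sum_{k,i}y_{ki}e_i(a_k)$, where $y_{ki}=\sum_{l,j}(A_{kl})_{ij}X_j(b_l)$ is a linear form in $\zeta$. By (9) and Cauchy–Schwarz for each $x$, its second moment is at most a constant times
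$$\frac1N\sum_i\int\mathbb E\Big(\sum_ky_{ki}a_k(x)\Big)^2dx\lesssim\sum_{k,i}\frac{2^k}N\,\mathbb Ey_{ki}^2\lesssim\sum_{k,l}\frac{2^k}Nv_l\operatorname{tr}(A_{kl}RA_{kl}).$$
The term in $X$ and $e'$ is treated in the same way.

- *The term in $e$ and $e'$.* By conditional independence and (9), its second moment is at most a constant times
$$\frac1{N^2}\sum_{i,j}\iint\Big(\sum_{k,l}a_k(x)(A_{kl})_{ij}b_l(y)\Big)^2dx\,dy\lesssim\sum_{k,l}\frac{2^{k+l}}{N^2}\operatorname{tr}A_{kl}^2.$$

Adding these bounds proves (8). For $W_{kl}$ we may replace $R$ by $\Pi R\Pi\preceq\Lambda S$. Since $v_k+2^k/(N\mu_j)\le2/w_j(k)$, the trace is at most $4\Lambda^2V_{kl}^2\sum_jw_j(k)w_j(l)=4\Lambda^2V_{kl}$. □

**Theorem 1** *Assume (H1)–(H3) and $m=0$. For every $n\ge1$, $N\ge2$ and $R$, the estimator (5) satisfies*

$$\sup_{s,t\in[0,1]}\mathbb E\{\hat C(s,t)-C(s,t)\}^2\lesssim\Psi(R).$$

**Proof.** We argue for a general working matrix, as this will be needed in Section 3.4. Put

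$$Q_{kl}=Q_{kl}(\psi_k^s,\psi_l^t),\qquad \hat Q_{kl}=Q_{kl}(\hat\psi_k^s,\hat\psi_l^t),\qquad r_{kl}=\tau_{00}/\tau_{kl}.$$

*Step 1: known design density.* The kernel $q_k^s$ is $O(2^k)$, is supported in $I_k$, and satisfies $\int q_k^sPf_0=P(s)$ for polynomials $P$ of degree at most $p$. Taylor's formula gives $|\int q_k^sgf_0-g(s)|\lesssim v_k$ for every $g$ of bounded Hölder norm. Consequently

$$|C(q_K^s,q_K^t)-C(s,t)|\lesssim\delta,\qquad |C(\psi^s_k,b)|\lesssim v_k\int|b|.\tag{10}$$

It follows that

$$|C(\psi^s_k,\psi^s_{k'})|\lesssim(v_kv_{k'})^{1/2}2^{-\beta|k-k'|/2},\qquad \int|\psi^s_k\psi^s_{k'}|\lesssim2^{(k+k')/2}2^{-|k-k'|/2}.$$

By Schur's test, $(\psi^s_k)$ is admissible, and so is $(\psi^t_l)$.

The mean of $\sum r_{kl}Q_{kl}$ telescopes to $\tau_{00}C(q_K^s,q_K^t)$. Its variance is $\lesssim V(K)$ by Lemma 2. Thus

$$\Big\|\sum_{k,l}r_{kl}Q_{kl}-\tau_{00}C(s,t)\Big\|_2\lesssim\delta.\tag{11}$$

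*Step 2: general functions.* Suppose that $\int|a|\lesssim1$ and $\int a^2\lesssim2^k$. The family whose only nonzero member is $v_k^{1/2}a$, in position $k$, is admissible. If $b$ satisfies the same conditions at level $l$, Lemma 2 gives

$$\operatorname{Var}Q_{kl}(a,\psi^t_l)\lesssim\frac{V_{kl}}{v_k}\lesssim\delta,\qquad \operatorname{Var}Q_{kl}(a,b)\lesssim\frac{V_{kl}}{v_kv_l}\lesssim1.\tag{12}$$

The two means are $O(v_l)$ and $O(1)$ respectively. Symmetric bounds hold for $Q_{kl}(\psi_k^s,b)$.

*Step 3: estimated kernels.* Let $\Delta_k$ be the sum of the norms $\|\hat\Gamma_i^{-1}-\Gamma_i^{-1}\|$ over the levels $i\in\{k-1,k\}$, $i\ge0$, and over the two points $s,t$. Each norm is at most a constant times the error of the empirical Gram matrix, whether or not that matrix was replaced by $c_0I$. Rosenthal's inequality and Lemma 1 give

$$\|\Delta_k\|_8\lesssim\{2^k/(nN)\}^{1/2}\lesssim2^{(k-K)/2}\delta .$$

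So the event $E=\{\max_{k\le K}\Delta_k\le\delta^{3/4}\}$ satisfies $\mathbb P(E^c)\lesssim\delta^2$.

The difference $\hat\psi_k-\psi_k$ is a combination of at most $2(p+1)$ deterministic functions of the kind in Step 2, with coefficients bounded by $\Delta_k$. Expand $\hat Q_{kl}-Q_{kl}$ by bilinearity, and split each resulting average into its mean and its fluctuation. On $E$, bound the coefficients of the fluctuations using $\Delta_k,\Delta_l\le\delta^{3/4}$. By (12),

$$\|(\hat Q_{kl}-Q_{kl})1_E\|_2\lesssim\|\Delta_k\|_2v_l+v_k\|\Delta_l\|_2+\|\Delta_k\|_4\|\Delta_l\|_4+\delta^{5/4}.$$

Since $(K+1)^2\delta^{1/4}\lesssim1$, we obtain

$$\sum_{k,l}\|(\hat Q_{kl}-Q_{kl})1_E\|_2\lesssim\delta,\qquad \mathbb P(E^c)\lesssim\delta^2.\tag{13}$$

For $S=R$, all $\tau_{kl}$ equal $1$. The theorem follows from (11), (13), the truncation and Lemma 1. □

### 3.2 Lower Bound for Every Correlation Matrix

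**Theorem 2** *Fix $s\ne t$ in $[0,1]$ and a density $f_0$ as in (H1). Consider centered Gaussian curves satisfying (2) and (H3), with $N(0,\sigma^2)$ errors. For every $n\ge1$, $N\ge2$ and $R$,*

$$\inf_{\tilde C}\sup_C\mathbb E|\tilde C-C(s,t)|\gtrsim\Psi(R)^{1/2}.$$

*The infimum is over all estimators, which may use $R$, $f_0$ and $\sigma$. The same bound holds for $\varrho(s,t)$. The constants may depend on $|s-t|$.*

**Proof.** Take $S=R$, with $K$ and $\delta$ as above. All levels range over $0,\dots,K$.

*Step 1: two covariance functions.* Let $h=\min\{|s-t|/3,\,1/(8\kappa)\}$. Take a smooth $\phi$ with $0\le\phi\le1$, equal to $1$ on $[-h/2,h/2]$ and supported in $(-h,h)$. Put $\phi_k(x)=\phi(2^k(x-s))$ and $\chi_k(x)=\phi(2^k(x-t))$. For constants $\eta>0$ and $0<\gamma\le1/2$, define

$$\theta_{kl}=\gamma\delta\,V_{kl}/V(K),$$

$$C_0=L_0+\eta\sum_kv_k(\phi_k\otimes\phi_k+\chi_k\otimes\chi_k),\qquad C_1=C_0+\eta\sum_{k,l}\theta_{kl}(\phi_k\otimes\chi_l+\chi_l\otimes\phi_k).$$

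Since $V(K)\ge\delta^2$,

$$\sum_{k,l}\theta_{kl}=\gamma\delta,\qquad \sum_{k,l}\theta_{kl}^2/V_{kl}\le\gamma^2.\tag{14}$$

The matrix $\Theta=(\theta_{kl}/\sqrt{v_kv_l})$ has operator norm at most $\delta^{-1}\sum\theta_{kl}\le1/2$. Hence both kernels are positive semidefinite. They agree on the diagonal, where they are at least $L_0$, and

$$C_1(s,t)-C_0(s,t)=\eta\gamma\delta.\tag{15}$$

We now check smoothness. The derivatives of order $i$ of $v_k\phi_k\otimes\phi_k$ are $O(2^{k(i-\beta)})$, which is summable in $k$ for $i\le p$.

If $\beta$ is not an integer, an increment over distance $x$ of a $p$-th derivative of the sum is at most a constant times

$$\sum_k\min\{2^{k(p-\beta)},\,x2^{k(p+1-\beta)}\}\lesssim x^{\beta-p}.$$

If $\beta$ is an integer, the derivatives of order $\beta$ of the summands are uniformly bounded and are supported in square annuli with disjoint interiors. Their sum is therefore bounded. The same argument applies to the $\chi_k$.

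Each $\phi_k\otimes\chi_l$ has Hölder norm $O(1/\delta)$, so (14) controls the perturbation. We can therefore fix $\eta$, independently of $K$ and $\gamma$, so that $C_0$ and $C_1$ satisfy (H3).

We realize the two models as $X_i=L_0^{1/2}\xi_i+X_i^\circ$, where $\xi\sim N(0,R)$ is independent of

$$X_i^\circ=\eta^{1/2}\sum_kv_k^{1/2}\big\{(R^{1/2}\alpha_k)_i\,\phi_k+(R^{1/2}\alpha_k')_i\,\chi_k\big\}.$$

Here $\alpha=(\alpha_k)$ and $\alpha'=(\alpha_k')$ are standard Gaussian vectors in $\mathbb R^{K+1}\otimes\mathbb R^n$. They are jointly Gaussian, with cross-covariance $0$ under $C_0$ and $\boldsymbol\Theta=\Theta\otimes I$ under $C_1$.

*Step 2: a more informative experiment.* Let $D$ be the set of points of $[0,1]$ within distance $h$ of $s$ or $t$. Then $p_D=\int_Df_0\le1/2$. For each $(i,r)$, draw an independent Poisson process on $D$ with intensity $2f_0$. Observe $X_i^\circ$ at all its points, with independent $N(0,\sigma^2)$ errors.

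The original data can be simulated from these observations. Each process is nonempty with probability $1-e^{-2p_D}\ge p_D$. If it is nonempty, keep one uniformly chosen observation with probability $p_D/(1-e^{-2p_D})$. If nothing is kept, draw a time from $f_0$ conditioned on $D^c$, where $X_i^\circ$ vanishes, and take pure noise as the response. Finally, add a simulated $L_0^{1/2}\xi_i$ to every response of subject $i$.

It is therefore enough to bound the Kullback–Leibler divergence in the Poisson experiment. There, the designs near $s$ and near $t$ are independent.

*Step 3: the divergence.* Given the design, the responses near $s$ and near $t$, divided by $\sigma$, are $B\alpha$ and $B'\alpha'$ plus standard Gaussian noise. Here

$$B^\top B=\frac\eta{\sigma^2}\sum_i\sum_x\boldsymbol\phi(x)\boldsymbol\phi(x)^\top\otimes R^{1/2}\mathbf e_i\mathbf e_i^\top R^{1/2},$$

where $\boldsymbol\phi=(v_k^{1/2}\phi_k)_k$, $\mathbf e_i$ is the $i$-th coordinate vector, and $x$ runs over the points of subject $i$. Since $\int\phi_k\phi_{k'}\lesssim2^{-\max(k,k')}$, Schur's test gives

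$$\mathbb E\,B^\top B\preceq cN\operatorname{diag}(v_k2^{-k})\otimes R\tag{16}$$

for a constant $c\ge1$. The same bound holds for $B'$.

Each of the two response vectors has the same law in both models. After whitening, their cross-covariance is $0$ under $C_0$, and under $C_1$ it is

$$Z=(I+BB^\top)^{-1/2}B\,\boldsymbol\Theta\,B'^\top(I+B'B'^\top)^{-1/2},\qquad\|Z\|\le1/2.$$

Put $g(x)=x/(1+x)$. The conditional divergence of the second model from the first is

$$-\tfrac12\log\det(I-ZZ^\top)\le\|Z\|_{\rm HS}^2=\operatorname{tr}\{\boldsymbol\Theta^\top g(B^\top B)\,\boldsymbol\Theta\,g(B'^\top B')\}.$$

The function $g$ is operator concave and operator monotone on $[0,\infty)$ (Bhatia, 1997, Chapter V). By Jensen's inequality and (16),

$$\mathbb E\,g(B^\top B)\preceq g\big(cN\operatorname{diag}(v_k2^{-k})\otimes R\big).$$

The right side is diagonal in the basis indexed by the levels $k$ and the eigenvectors of $R$. Its entry at $(k,j)$ is at most $c\,v_kw_j(k)$, and its entries on the null space of $R$ are zero.

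Because $B$ and $B'$ are independent, the expected divergence is at most

$$c^2\sum_{k,l}\Theta_{kl}^2v_kv_l\sum_jw_j(k)w_j(l)=c^2\sum_{k,l}\theta_{kl}^2/V_{kl}\le c^2\gamma^2.$$

Take $\gamma=1/(2c)$. By Pinsker's inequality, the two laws are at total variation distance at most $1/2$. So any estimator has mean absolute error at least one quarter of (15) under one of them. Lemma 1 gives the first claim.

The two values of $\varrho(s,t)$ differ by at least $\eta\gamma\delta/L$, which gives the second claim. □

### 3.3 Explicit Rates

Fix $s\neq t$. Let $\mathcal M(R)$ be the minimax mean squared error for $C(s,t)$ over all models that satisfy (H1)–(H3), with $m=0$ and $R$ known. Put

$$\Phi=\frac1n+(nN)^{-2\beta/(2\beta+1)}+(N^2\operatorname{tr}R^2)^{-\beta/(\beta+1)},\qquad d^*=\frac{\beta+1}{4\beta+2}.$$

Our first main result is the following.

**Theorem 3** *For all $n\ge1$, $N\ge2$ and every correlation matrix $R$,*

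$$\mathcal M(R)\asymp\Psi(R)\gtrsim\Phi.\tag{17}$$

*The following also hold, with constants that may depend on the additional fixed quantities.*

*(a) If $\operatorname{tr}R^2\le An$ for a fixed $A$, then $\mathcal M(R)$ has the order (1).*

*(b) Fix $N$ and a stationary autocorrelation sequence $(\rho_k)$ with a spectral density, and let $R=(\rho_{i-j})$. Then $\mathcal M(R)=o(n^{-\beta/(\beta+1)})$ if and only if $\sum_k\rho_k^2=\infty$.*

*(c) Under (H4) with $d\ne d^*$, we have $\mathcal M(R)\asymp\Phi$ uniformly in $N$. For fixed $N$, as $n\to\infty$,*

$$\mathcal M(R)\asymp\begin{cases}n^{-\beta/(\beta+1)},&0\le d<1/4,\\ (n\log n)^{-\beta/(\beta+1)},&d=1/4,\\ n^{-4d\beta/(\beta+1)},&1/4<d<d^*,\\ (\log n/n)^{2\beta/(2\beta+1)},&d=d^*,\\ n^{-2\beta/(2\beta+1)},&d^*<d<1/2.\end{cases}$$

*(d) Fix $N$ and suppose that $\mu_j\asymp nj^{-\nu}$ for $1\le j\le n$, with $\nu>1$. If $\nu<1+1/\beta$, then $\mathcal M(R)\asymp n^{-2\beta/(\beta+1+\nu\beta)}$, which is faster than (1). If $\nu>1+1/\beta$, then $\mathcal M(R)\asymp n^{-1/\nu}$, which is slower.*

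**Proof.** Theorems 1 and 2 give $\mathcal M(R)\asymp\Psi(R)$. For every $J$,

$$V_{00}\ge\frac1n,\qquad V_{J0}\ge\frac{2^J}{nN},\qquad V_{JJ}\ge\frac{4^J}{N^2\operatorname{tr}R^2}.$$

Substituting each bound in (3) gives $\Psi(R)\gtrsim\Phi$.

For the upper bounds, put $M_k=2^{k(\beta+1)}/N$ and $F(M)=\sum_j(\mu_j\wedge M)^2$. Then $w_j(k)=N2^{-k}(\mu_j\wedge M_k)$. Hence, for $l\le J$,

$$\sum_{k=l}^JV_{kl}\le2D_l,\qquad D_l=\frac{2^{J+l}}{N^2F(M_l)}.\tag{18}$$

Suppose that a fixed proportion of the $n$ eigenvalues exceed a fixed positive constant. If $M_l\le1$, then $V_{kl}\lesssim n^{-1}v_l(v_k+2^k/N)$. Therefore

$$V(J)\lesssim\frac1n+\frac{2^J}{nN}+\sum_{l\le J:\,M_l>1}D_l.\tag{19}$$

Choose $J$ with $2^{-2J\beta}\asymp\Phi$. The first two terms of (19) are then $\lesssim\Phi$, and $M_J^2\lesssim\operatorname{tr}R^2$. Since $F(M)\ge\min\{M^2,\operatorname{tr}R^2\}$, we also have

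$$D_J=2^{-2J\beta}M_J^2/F(M_J)\lesssim\Phi.\tag{20}$$

• **Proof of (a).** We have $\operatorname{tr}R=n$. By the Paley–Zygmund inequality, at least $n/(4A)$ eigenvalues are $\ge1/2$. Thus $F(M)\asymp n$ for $M\ge1$, and the sum in (19) is $\lesssim D_J$. This gives $\Psi(R)\asymp\Phi$. The middle term of $\Phi$ is a weighted geometric mean of the two terms of (1), so it can be dropped.

• **Proof of (b).** If $\sum\rho_k^2<\infty$, part (a) applies. Otherwise write $R=\mathsf T(f)$, where $f\notin L^2$. The matrix $\mathsf T(f\wedge M)$ is dominated both by $R$ and by $MI$. By Parseval's identity,

$$\liminf_{n\to\infty}\frac{F(M)}n\ge\lim_{n\to\infty}\frac{\operatorname{tr}\mathsf T(f\wedge M)^2}n=\frac1{2\pi}\int(f\wedge M)^2.$$

The right side is positive at $M=M_0$ and tends to infinity with $M$. So for every $A>0$ there is an $l_0$ such that, for all large $n$ and all $J$, (18) gives

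$$V(J)\lesssim 2^{J+l_0}/n+4^J/(An).$$

The constant does not depend on $A$. Taking $2^J\asymp(An)^{1/(2\beta+2)}$ gives $\Psi(R)\lesssim(An)^{-\beta/(\beta+1)}$ for large $n$. As $A$ is arbitrary, (b) follows.

• **Proof of (c).** We first show that

$$\mu_j\asymp(n/j)^{2d},\qquad1\le j\le n.\tag{21}$$

Split $f$ at $|\lambda|=j/n$. The Toeplitz matrix of the outer part has norm $\lesssim(n/j)^{2d}$. That of the inner part has trace $\lesssim j(n/j)^{2d}$, so its $j$-th eigenvalue is $\lesssim(n/j)^{2d}$. Weyl's inequality gives the upper bound.

For the lower bound, let $x$ be a unit vector in the span of the first $j$ discrete sine vectors, extended by zero. Then $\sum_i(x_{i+1}-x_i)^2\le(\pi j/n)^2$. Writing $\hat x$ for its Fourier transform, the probability density $|\hat x(\lambda)|^2/(2\pi)$ therefore has second moment $\lesssim(j/n)^2$. Jensen's inequality gives $x^\top Rx\gtrsim(n/j)^{2d}$, and (21) follows from the min–max principle.

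Thus $\operatorname{tr}R^2$ has order $n$, $n\log n$ or $n^{4d}$ according as $d<1/4$, $d=1/4$ or $d>1/4$. The first case is covered by (a). In the other cases put $\omega=2-1/(2d)$. For $M\ge1$, (21) gives

$$F(M)\asymp\begin{cases}n\{1+\log(M\wedge n^{1/2})\},&d=1/4,\\ n\,(M\wedge n^{2d})^{\omega},&d>1/4.\end{cases}$$

The condition $d<d^*$ is equivalent to $(\beta+1)\omega<1$. Under it, $D_l\lesssim2^{-c(J-l)}D_J$ for some $c>0$ whenever $M_l>1$. Then (19) and (20) give $\Psi(R)\lesssim\Phi$.

Now let $d\ge d^*$. The levels with $M_l\ge n^{2d}$ contribute $\lesssim D_J$ to (19). For $1<M_l<n^{2d}$,

$$D_l\asymp\frac{2^J}{nN}\,N^{-\beta/(\beta+1)}M_l^{1/(\beta+1)-\omega}.\tag{22}$$

If $d>d^*$, these terms decrease geometrically, and their sum is $\lesssim2^J/(nN)$. Again $\Psi(R)\lesssim\Phi$.

Finally, let $d=d^*$ and fix $N$. Choose instead $2^J\asymp(n/\log n)^{1/(2\beta+1)}$. Then $M_J<n^{2d}$ for large $n$, and (19) and (22) give $V(J)\lesssim J2^J/n$.

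Conversely, (21) gives $\sum_j\mu_j(\mu_j\wedge M)\lesssim nM^\omega$ for $M\ge1$. Since $\omega=1/(\beta+1)$, this yields $V_{Jl}\gtrsim2^J/n$ whenever $M_l\ge1$. Hence $V(J)\asymp J2^J/n\asymp2^{-2J\beta}$, and (7) applies.

• **Proof of (d).** Put $n_k=(n2^{-k(\beta+1)})^{1/\nu}$, so that $w_j(k)\asymp2^{k\beta}\min\{1,(n_k/j)^\nu\}$. For $l\le k$ and $n_k\ge1$, summing over $j$ gives $V_{kl}\asymp v_kv_l/n_k$. So, as long as $n_J\ge1$,

$$V(J)\asymp n^{-1/\nu}\sum_{k\le J}2^{k\{(\beta+1)/\nu-\beta\}}.$$

Take $2^J\asymp n^{1/(\beta+1+\nu\beta)}$ in the first case and $2^J\asymp n^{1/(2\beta\nu)}$ in the second. In both cases $n_J\to\infty$, and (7) applies. □

For stationary Gaussian curves, the mixing condition of Soro, Hili & Diagana (2018) implies $\sum|\rho_k|<\infty$ by Davydov's inequality. Within model (2), it therefore falls under (a). The next result shows that, for nonnegative correlations, averages of their form cannot achieve the faster rates.

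**Corollary 1** *Let $s\ne t$, and suppose that all entries of $R$ are nonnegative. Write $O_i=(T_{ir},U_{ir})_{r\le N}$. In the Gaussian model of Theorem 2, every estimator of the form $n^{-1}\sum_ig(O_i)$ has maximal mean squared error at least a constant times (1).*

**Proof.** The bias does not depend on $R$. For $i\ne j$, the pair $(X_i,X_j)$ has the law of

$$\big(R_{ij}^{1/2}\,\Xi+(1-R_{ij})^{1/2}\,\Xi',\ \ R_{ij}^{1/2}\,\Xi+(1-R_{ij})^{1/2}\,\Xi''\big),$$

where $\Xi,\Xi',\Xi''$ are independent copies of $X_1$. So $O_i$ and $O_j$ are conditionally i.i.d., and $\operatorname{Cov}(g(O_i),g(O_j))\ge0$ whenever $g(O_1)$ is square integrable. The risk is then at least the risk under $R=I$, and Theorem 2 applies.

It remains to check that finite risk forces square integrability. Finite risk gives $\mathbb E\operatorname{Var}\{g(O_1)\mid X_1\}<\infty$ and $\sum_i\bar g(X_i)\in L^2$, where $\bar g(X_i)=\mathbb E\{g(O_i)\mid X_i\}$. In the Gaussian space generated by the curves, averaging this sum given $X_1$ produces $\sum_iP_{R_{1i}}\bar g$, where $P_\rho$ is the Ornstein–Uhlenbeck operator. On the $q$-th Wiener chaos this multiplies by $\sum_iR_{1i}^q\ge1$. So, with $g(O_1)$ integrable as the existence of a bias presupposes, $\bar g(X_1)$ and hence $g(O_1)$ are square integrable. □

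Here and in the Introduction, an average of within-subject statistics means one with integrable summands.

### 3.4 Unknown Mean and Unknown Dependence

When $R$ is unknown, the factors $\tau_{kl}$ must be estimated. The next lemma shows that this costs no logarithmic factor.

**Lemma 3** *Let $\bar V=\max_{k,l\le K}V_{kl}$. Then $\sum_{k,l\le K}2^{-\beta|k-l|/2}V_{kl}^{1/2}\lesssim\bar V^{1/2}$.*

**Proof.** Let $k_1<k_2<k_3\le K$ have gaps at least $G$. By the definition of $w_j$,

$$\min\{w_j(k_1),w_j(k_3)\}\le2^{-(\beta\wedge1)G}w_j(k_2).$$

Multiply by the larger of $w_j(k_1)$ and $w_j(k_3)$, and sum over $j$. This gives

$$\bar V^{-1}\le V_{k_1k_3}^{-1}\le2^{-(\beta\wedge1)G}\sum_{i=1}^3V_{k_ik_i}^{-1}.$$

So, for $u\ge0$, the set $\{k\le K:V_{kk}\ge2^{-u}\bar V\}$ has $O(1+u)$ elements. It follows that $\sum_k(V_{kk}/\bar V)^x\lesssim1$ for each fixed $x>0$.

By (6), $V_{kl}\le\min\{\bar V,\,2^{(\beta\vee1)|k-l|}V_{kk}\}$. Taking a geometric mean with weight $\vartheta=\beta/\{2(\beta\vee1)\}$ gives

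$$V_{kl}\le\bar V\,2^{\beta|k-l|/2}(V_{kk}/\bar V)^\vartheta.$$

Insert this bound and sum, first over $l$ and then over $k$. □

Our second main result removes the knowledge of $R$ and $m$.

**Theorem 4** *Assume (H1)–(H3).*

*(i) Given a working matrix $S$ and its constant $\Lambda$, there is an estimator $\hat\varrho$, using no other knowledge of $R$, such that*

$$\sup_{s,t}\mathbb E|\hat\varrho(s,t)-\varrho(s,t)|\lesssim\Psi(S)^{1/2}.$$

*(ii) Fix $\bar d<1/2$ and let $n\ge4$. There are estimators $\hat\varrho$ and $\check C$, which do not depend on $m$, $f_0$, $f$ or $d$, with the following property. Whenever (H4) holds with $d\le\bar d$, for all $s,t$,*

$$\mathbb E|\hat\varrho(s,t)-\varrho(s,t)|\lesssim\Psi(R)^{1/2},\qquad \mathbb E|\check C(s,t)-C(s,t)|\lesssim\Psi(R)^{1/2}+\frac{(\operatorname{tr}R^2)^{1/2}}n.$$

*(iii) Fix $d\le\bar d$ and $s\ne t$. Over the models satisfying (H1)–(H4), the first rate in (ii) is minimax. The second is minimax if $d\ne1/4$ or if $N$ is fixed.*

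**Proof.** Partition $[0,1]$ into a fixed number of equal intervals $I$, short enough that (H3) forces $C\ge L_0/2$ on each $I\times I$. For a symmetric matrix $A$, put

$$G(A)=\sum_IY(1_I)^\top A\,Y'(1_I),\qquad c_*=\sum_IC(1_I,1_I)\asymp1.$$

If $m=0$ or $A\mathbf 1=0$, Lemma 2 gives

$$\mathbb EG(A)=c_*\operatorname{tr}(AR),\qquad\operatorname{Var}G(A)\lesssim\operatorname{tr}\{A(R+I)A(R+I)\}.\tag{23}$$

We also use an elementary fact about ratios. Let $x_0,y_0\asymp1$, and truncate $x/y$ to a fixed bounded interval containing $x_0/y_0$, with any value in that interval if $y=0$. The error is then $\lesssim|x-x_0|+|y-y_0|$. This is immediate if $|y-y_0|\ge y_0/2$, and a direct calculation otherwise.

• **Proof of (i).** Let $\hat r_{kl}$ be $G(W_{00})/G(W_{kl})$, truncated to $[\Lambda^{-2},\Lambda^2]$. By the mean in (23), the variance bound (12) and the fact about ratios,

$$\|\hat r_{kl}-r_{kl}\|_2\lesssim V_{00}^{1/2}+\{V_{kl}/(v_kv_l)\}^{1/2}.$$

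By (10), Lemma 2 and (13), $\|\hat Q_{kl}1_E\|_2\lesssim v_k\wedge v_l$. Cauchy–Schwarz and Lemma 3 now give

$$\mathbb E\sum_{k,l}|\hat r_{kl}-r_{kl}|\,|\hat Q_{kl}|\,1_E\lesssim V_{00}^{1/2}+\sum_{k,l}2^{-\beta|k-l|/2}V_{kl}^{1/2}\lesssim\delta.$$

Let $\bar C(s,t)$ be $\sum\hat r_{kl}\hat Q_{kl}$, truncated to $[-\Lambda L,\Lambda L]$. With (11) and (13), we obtain

$$\sup_{s,t}\mathbb E|\bar C(s,t)-\tau_{00}C(s,t)|\lesssim\delta.\tag{24}$$

Form $\hat\varrho$ from $\bar C$, after raising the two diagonal values to $L_0/\Lambda$ if they are smaller. This is a Lipschitz operation, and the factor $\tau_{00}$ cancels. This proves (i).

• **Proof of (ii).** Let $H=I-\mathbf 1\mathbf 1^\top/n$.

*The scale.* We have $|\operatorname{tr}(HR)/n-1|\le(\operatorname{tr}R^2)^{1/2}/n$ and $\operatorname{tr}R^2\ge n$. So (23) gives

$$\|G(H/n)-c_*\|_2\lesssim(\operatorname{tr}R^2)^{1/2}/n.$$

Let $\hat\tau$ be $G(W_{00})/G(H/n)$, truncated to $[1/\Lambda,\Lambda]$. For any working matrix, (24) shows that $\check C=\bar C/\hat\tau$ has mean absolute error $\lesssim\Psi(S)^{1/2}+(\operatorname{tr}R^2)^{1/2}/n$.

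*Working matrices.* For $d'\in[0,\bar d]$, put $S_{d'}=H\,\mathsf T(f_{d'})\,H$. Suppose that $|d'-d|\le A/\log n$ for a fixed $A$. Then $f_d\asymp f_{d'}$ on $|\lambda|\ge n^{-1/(1-2\bar d)}$. The remaining frequencies contribute trace at most $1$ to either Toeplitz matrix, and both matrices dominate $(1-2\bar d)I$.

Hence $R$ and $\mathsf T(f_{d'})$ dominate each other up to constants. So $S_{d'}$ satisfies (4), with $\Pi=H$ and a constant $\Lambda$ that depends only on $A$, $\kappa$ and $\bar d$.

By interlacing and (21), the $n-1$ positive eigenvalues of $S_{d'}$ have the same order as the first $n-1$ eigenvalues of $R$. Dropping the smallest eigenvalue changes each $V_{kl}$ by at most a factor of two. Therefore $\Psi(S_{d'})\asymp\Psi(R)$.

*A pilot estimate of $d$.* Let $\ell=\lfloor\sqrt n/2\rfloor$ and $n'=\lfloor n/(2\ell)\rfloor$. Take $n'$ disjoint blocks of $2\ell$ consecutive indices. On each block, take the unit vector equal to $(2\ell)^{-1/2}$ on the first half and $-(2\ell)^{-1/2}$ on the second. Let $P$ be the projection onto the span of these vectors, so that $P\mathbf 1=0$.

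For a unit vector $x$ in this span, the sequence of partial sums has Euclidean norm at most $2\ell$. Thus $(2\pi)^{-1}\int\lambda^{-2}|\hat x|^2\le4\ell^2$, and Jensen's inequality gives $x^\top Rx\lesssim\ell^{2d}$. For a single block vector,

$$|\hat x(\lambda)|^2=\frac{2\sin^4(\ell\lambda/2)}{\ell\sin^2(\lambda/2)}\gtrsim\ell\qquad\text{on }[1/\ell,2/\ell],$$

so $x^\top Rx\gtrsim\ell^{2d}$. By (23), $G(P/n')$ has mean $\asymp n^d$ and variance $\lesssim n^{2d-1/2}$.

Let $\hat d$ be a point of the grid $\{0,1/\log n,2/\log n,\dots\}\cap[0,\bar d]$ nearest to $\log\{G(P/n')\vee1\}/\log n$. By Chebyshev's inequality, there is a fixed $A$ such that $|\hat d-d|\le A/\log n$ with probability $1-O(n^{-1/2})$.

Use the estimators built from $S_{\hat d}$, with the constant $\Lambda$ belonging to this $A$. At most $2A+1$ grid points lie within $A/\log n$ of $d$. On the good event, the error is at most the sum of the errors for these deterministic choices. The estimators are bounded, so the complement contributes $O(n^{-1/2})\lesssim\Psi(R)^{1/2}$. This proves (ii).

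• **Proof of (iii).** By (21), the orders of $\Psi(R)$ and $\operatorname{tr}R^2$ do not depend on the choice of $f$ in (H4). Theorem 2 gives the lower bound $\Psi(R)^{1/2}$ for both targets.

The term $(\operatorname{tr}R^2)^{1/2}/n$ is $\lesssim\Psi(R)^{1/2}$ if $d<1/4$, or if $d=1/4$ and $N$ is fixed. For $d>1/4$ it has order $n^{2d-1}$. It remains to prove a lower bound of this order for $C(s,t)$.

Let $f_*=f_d1_{\{|\lambda|\le1/n\}}$ and $x_n=(2\pi)^{-1}\int f_*\asymp n^{2d-1}$. Compare two Gaussian models whose curves are constant in $t$:

$$(C,f)=(L_0,\,f_d)\qquad\text{and}\qquad(C,f)=\Big((1+\gamma x_n)L_0,\ \frac{f_d+\gamma f_*}{1+\gamma x_n}\Big).$$

Both satisfy the assumptions for small fixed $\gamma>0$. The vector $(X_i)$ has covariance $L_0\mathsf T(f_d)$ in the first model and $L_0\{\mathsf T(f_d)+\gamma\mathsf T(f_*)\}$ in the second. Since $0\preceq\mathsf T(f_*)\preceq\mathsf T(f_d)$, the divergence is at most $\gamma^2\operatorname{tr}\{\mathsf T(f_d)^{-1}\mathsf T(f_*)\}$, even if the curves are fully observed.

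By Cauchy–Schwarz in the frequency domain, $\mathsf T(f_d)^{-1}\preceq\mathsf T(1/f_d)$. The usual bound on the Dirichlet kernel gives

$$\operatorname{tr}\{\mathsf T(1/f_d)\,\mathsf T(f_*)\}\lesssim x_n\int_{-\pi}^{\pi}\min\{n^2,\lambda^{-2}\}\,|\lambda|^{2d}\,d\lambda\lesssim1.$$

For small $\gamma$, the two laws are therefore at total variation distance at most $1/2$. Their values of $C(s,t)$ differ by $\gamma L_0x_n\asymp n^{2d-1}$. □
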